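\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\skw}{skew}
\newcommand{\rot}[1]{\mathtt{#1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\del}{\boldsymbol{\delta}}
\newcommand{\et}{\boldsymbol{\eta}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{From Local Convexity to Global Optimality\\ in Intrinsic-Metric Rotation Averaging}
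\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotation averaging under the geodesic $l_p$ cost can have many local minima. Wilson and Bindel gave a Hessian test, and a bound in terms of algebraic connectivity, under which this cost is locally convex. Neither compares a solution with distant competitors.

We strengthen both to certificates of global optimality. For $p\ge2$, a stationary point is globally optimal if it passes the Hessian test after its residuals are multiplied by $p$. Consequently, every local minimum of every instance becomes global when its residuals are divided by $p$. The factor $p$ is best possible, and for $1<p<2$ no factor works. For every $p>1$ we also give a connectivity bound that yields both local convexity and global optimality, under a hypothesis that is weaker than Wilson and Bindel's when residuals are small. The tolerable residual size changes character at $p=2$. For $1<p\le2$ its worst-case order is $(\lambda_2/d_{\max})^{1/p}$. For $p>2$ it has order $1/\ell$ on every graph, where $\ell$ is the length of a longest cycle.
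\end{abstract}

\section{Introduction}

Structure-from-motion systems often begin by orienting their cameras. Pairs of overlapping images provide noisy relative rotations, which label the edges of a graph. Rotation averaging asks for one element of $\SO(3)$ per vertex that fits these labels as well as possible.

The geometrically natural measure of fit is the intrinsic, or geodesic, distance. The resulting cost is non-convex and is minimized in practice by local methods. Wilson and Bindel~\cite{wb} showed that it is locally convex, modulo gauge, wherever the residuals are small compared with the connectivity of the graph. They also pointed out that the correctness guarantees available for extrinsic costs had no intrinsic counterpart. Local convexity alone does not supply one, since even a cycle has nondegenerate local minima that are not global.

This leaves two questions. How much local convexity is enough to make a minimum global? How small must the residuals of a stationary point be before we can trust it? We make three contributions:
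\begin{enumerate}
\item For $p\ge2$, we show that the Hessian test of~\cite{wb}, run with residuals multiplied by $p$, certifies global optimality (Theorem~\ref{thm:main}). No smaller factor works, and no factor at all works for $1<p<2$ (Proposition~\ref{prop:factor}).
\item For every $p>1$, we give a spectral condition that certifies a stationary point as the unique global minimum (Theorems~\ref{thm:spectral} and~\ref{thm:small}). At other points it gives local convexity and bounds the optimality gap. For small residuals it is implied by the final bound of~\cite{wb} (Proposition~\ref{prop:compare}).
\item We find the order of the residual size below which all stationary points are optimal. For $p>2$ it is set by the longest cycle, however well connected the graph is (Theorem~\ref{thm:cycle}).
\end{enumerate}
Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
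\toprule
\textbf{cost} & \textbf{local-to-global factor} & \textbf{order of safe residuals} & \textbf{sharpness of our bound}\\
\midrule
$1<p<2$ & none & $(\lambda_2/d_{\max})^{1/p}$ & factor $\pi^2/3$ in $\lambda_2$, asymptotically\\
$p=2$ & exactly $2$ & $(\lambda_2/d_{\max})^{1/2}$ & exact on every cycle\\
$p>2$ & exactly $p$ & $1/\ell$ & factor $9/4$ on every graph\\
\bottomrule
\end{tabular}
\caption{Here $\lambda_2$ is the algebraic connectivity, $d_{\max}$ the maximum degree, and $\ell$ the length of a longest cycle.}
\label{tab}
\end{table}

\section{Related Work}

\textbf{Intrinsic Costs.}
Manifold solvers for geodesic costs~\cite{govindu,hartley,chatterjee} are local methods. Global results exist for averaging a single rotation~\cite{afsari,hartley}, and Carlone and Censi~\cite{carlone} reduce the planar problem to an integer program. We know of no published global guarantee for geodesic costs on $\SO(3)$ over general graphs.

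\textbf{Extrinsic Certificates.}
For chordal and quaternion costs, Lagrangian duality can verify a candidate solution~\cite{fredriksson,eriksson,rosen,shonan}; see~\cite{zhao} for a recent survey. Eriksson \emph{et al.}~\cite{eriksson} prove that a chordal stationary point is optimal when its residuals are at most $2\arcsin\bigl(\sqrt{1/4+\lambda_2/(2d_{\max})}-1/2\bigr)$, which has order $\lambda_2/d_{\max}$. A separate argument gives them the sharp threshold $\pi/n$ on cycles, a case also treated by Moreira \emph{et al.}~\cite{moreira}. Landscape analyses such as~\cite{mcrae,ling} pass from second-order conditions to global optimality, but they concern chordal costs relaxed to higher rank.

\textbf{Local Convexity.}
Wilson, Bindel and Snavely~\cite{wbs} computed the Hessian of the geodesic $l_2$ cost and found that local convexity appears once the gauge is fixed. Tian and How~\cite{tian} compare this Hessian with the graph Laplacian near a minimizer, and Zhu, Li and So~\cite{zhu} study the quotient Hessian of the chordal cost. The closest work to ours is that of Wilson and Bindel~\cite{wb}, who treat $l_p$ costs on the quotient manifold. We adopt their setting and recall their results in Section~\ref{sec:local}.

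Several of our tools are borrowed. Lemma~\ref{lem:master} passes through a weighted form of the chordal dual certificate~\cite{eriksson,rosen}, with weights chosen as in reweighted least squares~\cite{chatterjee}. Definition~\ref{def} is a quantitative, pointwise form of Hanson's invexity~\cite{hanson}. The polygon inequality~\eqref{eq:polygon} is classical~\cite{ftt}.

\textbf{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:examples} constructs instances that limit what any certificate can achieve. Section~\ref{sec:theory} proves certificates that meet these limits, and Section~\ref{sec:conclusion} discusses their use.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Rotations and Distances}
We write $[\vv]_\times$ for the cross-product matrix of $\vv\in\mathbb{R}^3$, and $\skw\rot A=(\rot A-\rot A^\top)/2$. The intrinsic distance $d(\rot R,\rot S)\in[0,\pi]$ is the angle of $\rot R^\top\rot S$. It is bi-invariant. On $3\times3$ matrices we use the inner product $\langle\rot A,\rot B\rangle=\frac12\tr(\rot A^\top\rot B)$ and its norm, so that
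\[
\|[\vv]_\times\|=|\vv|,\qquad \|\rot R-\rot S\|=2\sin\bigl(d(\rot R,\rot S)/2\bigr).
\]
The rotation with unit quaternion $(q_0,\q)$ is $\rot Q=\I+2q_0[\q]_\times+2[\q]_\times^2$. For a unit vector $\w$, its distance $s$ from $\exp[\theta\w]_\times$ satisfies
\begin{equation}
\cos\tfrac s2=\bigl|q_0\cos\tfrac\theta2+(\w\cdot\q)\sin\tfrac\theta2\bigr|. \label{eq:quat}
\end{equation}

\subsection{The Problem and Its Residuals}
An instance is a connected simple graph $G=(V,\cE)$ on $n\ge2$ vertices, with measurements $\widetilde{\rot R}_{ij}=\widetilde{\rot R}_{ji}^\top\in\SO(3)$ on its edges. For $p>1$, the cost of $\cR\in\SO(3)^n$ is
\[
\phi_p(\cR)=\sum_{(i,j)\in\cE}d(\widetilde{\rot R}_{ij},\rot R_i\rot R_j^\top)^p ,
\]
with each edge counted once. It is unchanged by the gauge transformations $\rot R_i\mapsto\rot R_i\rot S$, and uniqueness is always meant up to gauge.

The \emph{residuals} at $\cR$ are $\rot E_{ij}=\rot R_i^\top\widetilde{\rot R}_{ij}\rot R_j=\exp[\theta_{ij}\w_{ij}]_\times$, where $\theta_{ij}\in[0,\pi]$ and $\w_{ij}=-\w_{ji}$ is a unit vector. We put
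\[
\Theta=\max_{(i,j)\in\cE}\theta_{ij},\qquad
\Delta_r=\max_{i\in V}\sum_{j:(i,j)\in\cE}\theta_{ij}^{\,r},\qquad
c_{ij}=p\,\theta_{ij}^{p-1}.
\]
Edge subscripts are dropped when no confusion can arise, and functions of $\theta$ are read as limits at $\theta=0$. We write $\Lap(\beta)$ for the Laplacian with edge weights $\beta_{ij}$ and $\lambda_2(\cdot)$ for the second smallest eigenvalue. Plain $\lambda_2$ refers to unit weights.

Every competitor $\cR'$ has the form $\rot R_i'=\rot R_i\rot X_i$ with $\rot X_i\in\SO(3)$. Its cost is $\sum s_{ij}^p$, where
\[
s_{ij}=d(\rot E_{ij},\rot X_i\rot X_j^\top)=d(\rot X_i,\rot E_{ij}\rot X_j).
\]

\subsection{Derivatives and Local Convexity}
\label{sec:local}
Consider the geodesic $\rot X_i=\exp[\tau\x_i]_\times$, and let $\del=\x_i-\x_j$ on the edge $(i,j)$. Then $\rot X_i\rot X_j^\top=\exp[\vv]_\times$ with $\vv=\tau\del-\frac{\tau^2}{2}\x_i\times\x_j+O(\tau^3)$. For $0<\theta<\pi$, expanding~\eqref{eq:quat} gives
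\begin{equation}
s=\theta-\w\cdot\vv+\tfrac14\cot\tfrac\theta2\,|\w\times\vv|^2+O(|\vv|^3). \label{eq:expand}
\end{equation}
The gradient $\g$ and the Hessian form $H$ of $\phi_p$ are therefore given by
\begin{align}
\g\cdot\x&=-\sum_{\cE}c\,\w\cdot\del, \label{eq:grad}\\
H(\x)&=\sum_{\cE}c\Bigl[\frac{p-1}{\theta}(\w\cdot\del)^2+\frac12\cot\frac\theta2\,|\w\times\del|^2+\w\cdot(\x_i\times\x_j)\Bigr]. \label{eq:hess}
\end{align}
An edge with zero residual costs $|\vv|^p$. So~\eqref{eq:grad} holds whenever $\Theta<\pi$, and so does~\eqref{eq:hess} if $p\ge2$. A point with $\Theta<\pi$ is \emph{stationary} if $\g=0$, that is, if $\sum_jc_{ij}\w_{ij}=0$ at every vertex $i$.

The directions orthogonal to the gauge form the horizontal space $\cH=\{\x:\sum_i\x_i=0\}$. Theorem~1 of~\cite{wb} states that the problem is locally convex, modulo gauge, when $H$ is positive definite on $\cH$. A stationary point passing this test is a local minimum. The final bound of~\cite{wb} is the sufficient condition
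\begin{equation}
\lambda_2\cdot\min_{\cE}\alpha_{ij}>\frac p2\,\Delta_{p-1},\qquad
\alpha_{ij}=c_{ij}\min\Bigl\{\frac{p-1}{\theta_{ij}},\ \frac12\cot\frac{\theta_{ij}}2\Bigr\}. \label{eq:wb}
\end{equation}
(The Hessian as printed in~\cite{wb} lacks the factor $\cot(\theta/2)$. We have restored it and taken $\alpha_{ij}$ as large as their argument allows. For $\Theta\le\pi/2$ both changes favor their bound.)

\subsection{Some Elementary Facts}
\label{sec:facts}
\textbf{Half Turns.}
A local minimum always has $\Theta<\pi$. Indeed, \eqref{eq:quat} gives $s=\pi-|\tau\,\w\cdot\del|+O(\tau^2)$ on an edge with $\theta=\pi$. Choose $\x$ with $\w\cdot\del\ne0$ on such an edge, and average the costs at $\tau$ and $-\tau$. The first-order terms of the differentiable edges cancel, leaving a negative multiple of $|\tau|$. We assume $\Theta<\pi$ from now on.

\textbf{Scaling the Residuals.}
Let $t>0$ with $t\Theta<\pi$. The \emph{instance scaled by $t$} at $\cR$ has measurements $\rot R_i\exp[t\theta_{ij}\w_{ij}]_\times\rot R_j^\top$. Its residuals at $\cR$ keep their axes, and their angles are multiplied by $t$. We write $H_t$ for its Hessian at $\cR$. Its gradient is $t^{p-1}\g$, so scaling preserves stationarity.

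\textbf{The Polygon Inequality.}
For $m\ge3$, points $\x_k\in\mathbb{R}^3$ indexed by $\mathbb{Z}_m$, and a unit vector $\uu$,
\begin{equation}
\Bigl|\sum_k\uu\cdot(\x_k\times\x_{k+1})\Bigr|\le\frac12\cot\frac\pi m\sum_k|\uu\times(\x_k-\x_{k+1})|^2. \label{eq:polygon}
\end{equation}
To see this, project onto $\uu^\perp\cong\mathbb{C}$. Both sums are diagonal in the Fourier basis, with symbols $\sin\xi$ and $4\sin^2(\xi/2)$ for $\xi\in2\pi\mathbb{Z}/m$. Equality holds for a regular $m$-gon in $\uu^\perp$ of either orientation.

\section{Some Instructive Examples}
\label{sec:examples}
In all of our examples $\cR=(\I,\dots,\I)$. We specify an instance by its residual vectors $\theta\w$, using the standard basis $\e_1,\e_2,\e_3$.

\textbf{A Single Cycle.}
Put the residual $\theta\e_3$, with $0<\theta<\pi$, on each edge $(k,k+1)$ of an $n$-cycle. Then $\cR$ is stationary. By~\eqref{eq:hess} and~\eqref{eq:polygon}, $H$ is positive definite on $\cH$ if $\theta<2\pi/n$, and it has a negative direction if $\theta>2\pi/n$. Now consider the \emph{twist}
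\begin{equation}
\rot X_k=\exp[-k\psi\e_3]_\times,\qquad\psi=2\pi/n, \label{eq:twist}
\end{equation}
for which $\rot X_k\rot X_{k+1}^\top=\exp[\psi\e_3]_\times$. Its residual angles are $|\theta-\psi|$. It ties with $\cR$ at $\theta=\pi/n$ and beats $\cR$ for larger $\theta$, as in the chordal case~\cite{eriksson}. So local and global optimality are at least a factor of two apart.

\textbf{A Stiffened Cycle.}
When $p\ne2$, an edge resists motion along its residual axis and motion across that axis differently. We use this to stabilize a cycle while keeping the twist cheap.

\begin{prop}\label{prop:factor}
Suppose that $p\ge2$ and $1/p<t\le1$, or that $1<p<2$ and $0<t\le1$. Then some instance has a stationary point $\cR$, with $H$ positive definite on $\cH$, that is not a global minimum of the instance scaled by $t$.
\end{prop}

\begin{proof}
For $p=2$, take a cycle with $\pi/(tn)<\theta<2\pi/n$.

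For $p\ne2$ we first allow parallel edges. Join each $k\in\mathbb{Z}_n$ to $k+1$ by five edges, with residuals $\pm\theta\e_1$, $\pm\theta\e_2$ and $\zeta\e_3$. Then $\cR$ is stationary. Let $\kappa=2(p-1)/\theta+\cot(\theta/2)$ and $\del_k=\x_k-\x_{k+1}$. In~\eqref{eq:hess}, the terms $\w\cdot(\x_k\times\x_{k+1})$ of the first four edges cancel. Dropping the two nonnegative terms of the fifth edge gives
\[
H(\x)\ge p\theta^{p-1}\sum_k\Bigl[\kappa|\e_3\times\del_k|^2+2\cot\tfrac\theta2\,(\e_3\cdot\del_k)^2\Bigr]
+p\zeta^{p-1}\sum_k\e_3\cdot(\x_k\times\x_{k+1}).
\]
Since $\frac12\cot(\pi/n)<1/\psi$, inequality~\eqref{eq:polygon} shows that $H$ is positive definite on $\cH$ whenever
\begin{equation}
\zeta^{p-1}\le\kappa\psi\theta^{p-1}. \label{eq:stable}
\end{equation}
In the instance scaled by $t$, the twist~\eqref{eq:twist} changes the cost by $n\Gamma$, where
\[
\Gamma=4\bigl(s^p-(t\theta)^p\bigr)+|t\zeta-\psi|^p-(t\zeta)^p,\qquad
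s=d\bigl(\exp[t\theta\e_1]_\times,\exp[\psi\e_3]_\times\bigr).
\]
It remains to make $\Gamma$ negative subject to~\eqref{eq:stable}.

Let $p>2$. As $\theta\to0$ we have $\theta\kappa\to2p$ and $\theta\cot(t\theta/2)\to2/t<2p$. Fix $\theta$ with $\cot(t\theta/2)<\kappa$, define $\zeta$ by equality in~\eqref{eq:stable}, and let $n\to\infty$, so that $\psi,\zeta\to0$. By~\eqref{eq:expand}, $s=t\theta+\frac14\cot(t\theta/2)\psi^2+O(\psi^3)$. The second derivative of $|y|^p$ tends to zero at the origin, so $|t\zeta-\psi|^p-(t\zeta)^p=-p(t\zeta)^{p-1}\psi+o(\psi^2)$. Hence, for large $n$,
\[
\Gamma=p(t\theta)^{p-1}\bigl(\cot\tfrac{t\theta}2-\kappa\bigr)\psi^2+o(\psi^2)<0.
\]

Let $1<p<2$. Take $\zeta=1$, and fix $n$ so large that $\psi<t$ and $4(2\psi)^p+(t-\psi)^p-t^p<0$. Since $\kappa\theta^{p-1}\to\infty$ as $\theta\to0$, some $\theta\le\psi$ satisfies~\eqref{eq:stable}. Then $s\le2\psi$, so $\Gamma<0$.

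Finally we make the graph simple. Replace each edge $(i,j)$, with residual $\rot E$, by a path $i,v,j$ whose two edges carry the rotation $\rot F$ with the same axis and half the angle. The path costs
\[
d(\rot F^\top\rot X_i,\rot X_v)^p+d(\rot X_v,\rot F\rot X_j)^p\ge2^{1-p}d(\rot X_i,\rot E\rot X_j)^p .
\]
Equality holds when $\rot X_v$ is a midpoint of $\rot F^\top\rot X_i$ and $\rot F\rot X_j$, and in particular at $\cR$. Subdivision commutes with scaling, so the twist, extended by midpoints, still beats $\cR$ in the scaled instance. The point $\cR$ remains stationary. By the displayed inequality its new Hessian is at least $2^{1-p}$ times the old one, so it is positive unless $\x$ is constant on the old vertices. In that case the terms $\w\cdot(\x_i\times\x_v)$ and $\w\cdot(\x_v\times\x_j)$ cancel, and~\eqref{eq:hess} is positive unless $\x$ is constant on all vertices.
\end{proof}

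\textbf{Cheap Shortcuts.}
For $p<2$, large residuals are relatively cheap. A competitor can afford to violate the few edges that make a graph well connected.

\begin{prop}\label{prop:short}
Let $1<p<2$. There is a sequence of instances with non-global local minima at which
\[
\Theta\to0,\qquad \lambda_2\ge\Bigl(\frac{p+1}{\pi^p}-o(1)\Bigr)\Delta_p,\qquad \Delta_p=(1-o(1))\,d_{\max}\Theta^p .
\]
\end{prop}

\begin{proof}
Let $m\to\infty$, and put $\theta=2\pi/m$ and
\[
S=\sum_{k=0}^{m-1}\min(k\theta,2\pi-k\theta)^p=\Bigl(\frac{\pi^p}{p+1}+o(1)\Bigr)m.
\]
Let $N$ be the least integer with $2N\theta^p>S$, so that $N/m\to\infty$. The vertices are the pairs $(k,r)\in\mathbb{Z}_m\times\{1,\dots,N\}$, and we call $k$ the layer. \emph{Ring edges}, with residual $\theta\e_3$, run from every vertex of layer $k$ to every vertex of layer $k+1$. \emph{Shortcuts}, with residual zero, join $(k,r)$ and $(k',r)$ whenever $k'-k\notin\{0,\pm1\}$. Then $\cR$ is stationary, $d_{\max}=2N+m-3$, and $\Delta_p=2N\theta^p=S+o(1)$.

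The Laplacian preserves the space of functions that are constant on layers, and hence its orthogonal complement. The edges with a common second index form $N$ copies of the complete graph on $m$ vertices. They give a Rayleigh quotient of $m$ on mean-zero functions in the first space. The ring edges give a quotient of $2N$ on the second space. So $\lambda_2\ge m$ for large $m$.

The cost of $\cR$ is $mN^2\theta^p$. The twist $\rot X_{(k,r)}=\exp[-k\theta\e_3]_\times$ pays nothing on ring edges and at most $mNS/2<mN^2\theta^p$ on shortcuts. So $\cR$ is not a global minimum.

For any $\Lambda>0$, each shortcut has $s^p\ge\Lambda s^2$ near $\cR$. Making this replacement gives a smooth, gauge-invariant local minorant of $\phi_p$ that agrees with $\phi_p$ at $\cR$ and is stationary there. Its Hessian is $H_{\rm ring}(\x)+2\Lambda\sum_{\rm shortcuts}|\del|^2$. For $m\ge5$, the last sum vanishes only if $\x_{(k,r)}$ is independent of $k$. For such $\x$ the terms $\e_3\cdot(\x_i\times\x_j)$ of $H_{\rm ring}$ cancel, so $H_{\rm ring}(\x)>0$ unless $\x$ is constant. By compactness of the unit sphere in $\cH$, the Hessian is positive definite on $\cH$ for large $\Lambda$. So $\cR$ is a local minimum.
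\end{proof}

\textbf{A Hidden Cycle.}
For $p>2$, an edge with zero residual contributes nothing to the Hessian. Put $\theta\e_3$ along a longest cycle of any graph and zero elsewhere. The single-cycle computation then proves the following.

\begin{prop}\label{prop:hidden}
Let $p>2$, let the longest cycle of $G$ have length $\ell$, and let $2\pi/\ell<\theta<\pi$. Some instance on $G$ has a stationary point with $\Theta=\theta$ that is not a local minimum.
\end{prop}

\section{Global Optimality Bounds}
\label{sec:theory}
We replace local convexity by an inequality that holds on all of $\SO(3)^n$. For a competitor $\rot R'_i=\rot R_i\rot X_i$, let $\rot M=\frac1n\sum_k\rot X_k$ and $\rot Y_i=\rot X_i-\rot M$. Define $D\ge0$ and $\et=(\et_i)_{i\in V}$ by
\begin{equation}
D^2=\sum_i\|\rot Y_i\|^2=\frac1{2n}\sum_{i,k\in V}\|\rot X_i-\rot X_k\|^2,\qquad
[\et_i]_\times=\skw(\rot X_i\rot M^\top)=\skw(\rot Y_i\rot M^\top). \label{eq:D}
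\end{equation}
Since $\|\rot X_i-\rot X_k\|=\|\rot R_i'\rot R_k'^\top-\rot R_i\rot R_k^\top\|$, the number $D$ is a distance between the gauge orbits of $\cR$ and $\cR'$. The operator norm of $\rot M$ is at most one, so $|\et|\le D$.

\begin{defn}\label{def}
Let $\mu\ge0$. The cost is \emph{$\mu$-supported} at $\cR$ if every $\cR'\in\SO(3)^n$ satisfies
\[
\phi_p(\cR')\ge\phi_p(\cR)+\g\cdot\et+\mu D^2 .
\]
\end{defn}

A stationary point at which the cost is $0$-supported is a global minimum. When $\mu>0$, the property also contains the conclusion of~\cite{wb}.

\begin{lem}\label{lem:conseq}
Suppose that the cost is $\mu$-supported at $\cR$ with $\mu>0$.
\begin{enumerate}
\item[(a)] If the Hessian exists at $\cR$, then $H(\x)\ge2\mu|\x|^2$ on $\cH$.
\item[(b)] We have $\phi_p(\cR)-\min\phi_p\le|\g|^2/(4\mu)$, and every global minimum has $D\le|\g|/\mu$.
\item[(c)] If $\cR$ is stationary, it is the unique global minimum.
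\end{enumerate}
\end{lem}

\begin{proof}
Parts (b) and (c) follow from $\phi_p(\cR')-\phi_p(\cR)\ge-|\g|D+\mu D^2$. For (a), take $\rot X_i=\exp[\tau\x_i]_\times$ with $\x\in\cH$. Then $\rot M$ has no term linear in $\tau$, and the quadratic terms of $\rot M$ and $\rot X_i$ are symmetric. So $\et=\tau\x+O(\tau^3)$ and $D^2=\tau^2|\x|^2+O(\tau^3)$. Now compare the terms of order $\tau^2$.
\end{proof}

\subsection{The Hessian as a Global Certificate}
Our main result is the following.

\begin{thm}\label{thm:main}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] Let $t\ge p$ and $t\Theta<\pi$. If $H_t(\x)\ge\nu|\x|^2$ on $\cH$ for some $\nu\ge0$, then the cost is $(t^{1-p}\nu)$-supported at $\cR$. In particular, if $\cR$ is stationary then it is a global minimum, and the only one if $\nu>0$.
\item[(b)] Every local minimum of every instance is a global minimum of that instance scaled by any factor in $(0,1/p]$.
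\end{enumerate}
The constants $p$ in (a) and $1/p$ in (b) are best possible. For $1<p<2$, no positive constants in their place make either statement true.
\end{thm}

The proof treats the three columns of a competitor as three tangent vectors and sums a quadratic form over them. The next lemma identifies forms for which this sum bounds the change in cost from below.

\begin{lem}\label{lem:master}
Let $p\ge2$. On each edge, choose real numbers $a,b$ with
\begin{equation}
b\le\frac c2\cot\theta,\qquad a+b\le\frac c2\cot\frac\theta2, \label{eq:ab}
\end{equation}
and define
\[
B(\x)=\sum_{\cE}\bigl[a(\w\cdot\del)^2+b|\w\times\del|^2+c\,\w\cdot(\x_i\times\x_j)\bigr].
\]
If $B(\x)\ge\mu|\x|^2$ on $\cH$ for some $\mu\ge0$, then the cost is $\mu$-supported at $\cR$.
\end{lem}

\begin{proof}
\emph{One edge.} Suppose that $\theta>0$, and let $\omega=c/\sin\theta$. The function $s\mapsto s^p+\omega\cos s$ has derivative $(ps^{p-1}/\sin s-\omega)\sin s$. As $p\ge2$, the ratio $s^{p-1}/\sin s$ increases on $(0,\pi)$. The minimum over $[0,\pi]$ is therefore at $s=\theta$, which says that
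\[
s^p-\theta^p\ge\omega(\cos\theta-\cos s).
\]
Let $(q_0,\q)$ be a unit quaternion for $\rot Q=\rot X_i\rot X_j^\top$. Squaring~\eqref{eq:quat} and using $1-q_0^2=|\w\times\q|^2+(\w\cdot\q)^2$ gives
\[
\frac{\cos\theta-\cos s}{\sin\theta}=\cot\tfrac\theta2\,|\w\times\q|^2+2\cot\theta\,(\w\cdot\q)^2-2q_0\,\w\cdot\q .
\]
Together with~\eqref{eq:ab}, this yields
\begin{equation}
s^p-\theta^p\ge2(a+b)|\w\times\q|^2+4b(\w\cdot\q)^2-2c\,q_0\,\w\cdot\q. \label{eq:edge}
\end{equation}
For $\theta=0$ the same inequality follows by letting $\theta\to0$ before applying~\eqref{eq:ab}.

\emph{Summing over columns.} For $k=1,2,3$, define $\x^k$ by $\x^k_i=\rot X_i\e_k$, and let $\del^k=\x_i^k-\x_j^k$. Then $\sum_k\del^k(\del^k)^\top=2\I-\rot Q-\rot Q^\top=4(|\q|^2\I-\q\q^\top)$. Hence
\[
\sum_k(\w\cdot\del^k)^2=4|\w\times\q|^2,\qquad
\sum_k|\w\times\del^k|^2=4|\w\times\q|^2+8(\w\cdot\q)^2 .
\]
The identity $[\uu\times\vv]_\times=\vv\uu^\top-\uu\vv^\top$ shows that any matrices $\rot A,\rot C$ satisfy
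\begin{equation}
\Bigl[\sum_k\rot A\e_k\times\rot C\e_k\Bigr]_\times=-2\skw(\rot A\rot C^\top). \label{eq:cross}
\end{equation}
In particular, $\sum_k\x_i^k\times\x_j^k=-4q_0\q$. So the right side of~\eqref{eq:edge} is exactly the contribution of this edge to $\frac12\sum_kB(\x^k)$, and
\[
\phi_p(\cR')-\phi_p(\cR)\ge\tfrac12\sum_kB(\x^k).
\]

\emph{Removing the gauge.} Let $\y_i^k=\rot Y_i\e_k$, so that $\y^k\in\cH$ and $\sum_k|\y^k|^2=2D^2$. The vectors $\x^k$ and $\y^k$ have the same edge differences, and
\[
\x_i^k\times\x_j^k=\y_i^k\times\y_j^k+(\y_i^k-\y_j^k)\times\rot M\e_k .
\]
By~\eqref{eq:cross}, the last term sums over $k$ to $-2(\et_i-\et_j)$. Using~\eqref{eq:grad}, we conclude that
\[
\tfrac12\sum_kB(\x^k)=\g\cdot\et+\tfrac12\sum_kB(\y^k)\ge\g\cdot\et+\mu D^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:hess}, the form $B=t^{1-p}H_t$ has the shape required by Lemma~\ref{lem:master}, with
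\[
a=\frac{c(p-1)}{t\theta},\qquad b=\frac c2\cot\frac{t\theta}2 .
\]
The first condition in~\eqref{eq:ab} holds because $t\ge2$. The function $\cot y-1/y$ decreases on $(0,\pi)$. Comparing its values at $\theta/2$ and $t\theta/2$, and using $t\ge p$, gives
\[
\cot\frac\theta2-\cot\frac{t\theta}2\ge\frac{2(t-1)}{t\theta}\ge\frac{2(p-1)}{t\theta},
\]
which is the second condition. Both conditions pass to the limit at $\theta=0$. This proves (a).

A local minimum has $\Theta<\pi$, so it is stationary and has a positive semidefinite Hessian. Scale the instance by $1/t$ with $t\ge p$. The point remains stationary, and scaling back by $t$ recovers the original Hessian. So (a) applies with $\nu=0$, which proves (b).

Proposition~\ref{prop:factor} gives the final claims for (b). They follow for (a) because, as just shown, (a) for a factor $t$ implies (b) for the factor $1/t$.
\end{proof}

The theorem relies on the curvature of $\SO(3)$. In $\SO(2)$, the point $\cR$ of the single-cycle example is a local minimum for all $\theta<\pi$ and all $n$, so no fixed scaling makes every such minimum global.

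\subsection{Explicit Bounds for $p\ge2$}
As in~\cite{wb}, we now discard the residual axes to obtain conditions that are easier to interpret. Since $2\cot\theta=\cot\frac\theta2-\tan\frac\theta2$, the choice $a=b=\frac c2\cot\theta$ satisfies~\eqref{eq:ab}. So Lemma~\ref{lem:master} applies to
\begin{equation}
B_0(\x)=\sum_{\cE}c\bigl[\tfrac12\cot\theta\,|\del|^2+\w\cdot(\x_i\times\x_j)\bigr]. \label{eq:B0}
\end{equation}

\textbf{A Connectivity Bound.}
Our first condition uses a weighted Laplacian.

\begin{thm}\label{thm:spectral}
Let $p\ge2$, $\Theta<\pi/2$ and $\beta_{ij}=\theta_{ij}^{p-1}/\sin2\theta_{ij}$. If
\begin{equation}
\lambda_2(\Lap(\beta))>\max_{i\in V}\sum_{j:(i,j)\in\cE}\theta_{ij}^{p-1}\tan\theta_{ij}, \label{eq:spectral}
\end{equation}
then the cost is $\mu$-supported at $\cR$, where $\mu>0$ is $p/2$ times the difference of the two sides.
\end{thm}

\begin{proof}
On an edge with $\theta>0$, let $\bar\x=(\x_i+\x_j)/2$. Then $\x_i\times\x_j=\del\times\bar\x$, and
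\[
|\del||\bar\x|\le\tfrac14\cot\theta\,|\del|^2+\tan\theta\,|\bar\x|^2,\qquad
|\bar\x|^2=\tfrac12(|\x_i|^2+|\x_j|^2)-\tfrac14|\del|^2 .
\]
Since $\cot\theta+\tan\theta=2/\sin2\theta$, the edge contributes at least
\[
\tfrac p2\bigl[\beta|\del|^2-\theta^{p-1}\tan\theta\,(|\x_i|^2+|\x_j|^2)\bigr]
\]
to~\eqref{eq:B0}. This also holds in the limit $\theta=0$. Summing gives $B_0(\x)\ge\mu|\x|^2$ on $\cH$, and Lemma~\ref{lem:master} applies.
\end{proof}

In the single-cycle example, $\lambda_2=4\sin^2(\pi/n)$ and~\eqref{eq:spectral} reduces to $\theta<\pi/n$. This is exactly the range in which $\cR$ is the unique global minimum, for every $n\ge3$ and $p\ge2$.

For $p=2$ we have $\beta_{ij}\ge\frac12$, so $\lambda_2>2d_{\max}\Theta\tan\Theta$ suffices. For example, if $\lambda_2/d_{\max}=10^{-3}$, all residuals may be as large as $1.28^\circ$. The corresponding uniform limits are about $0.11^\circ$ for local convexity by~\eqref{eq:wb}, and $0.06^\circ$ for chordal optimality by~\cite{eriksson}.

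\textbf{A Longest-Cycle Bound.}
For $p>2$ the weights $\beta_{ij}$ vanish with the residuals. Proposition~\ref{prop:hidden} shows that this is unavoidable: even a complete graph has non-optimal stationary points with residuals $O(1/n)$. That example is essentially the worst one on every graph.

\begin{thm}\label{thm:cycle}
Let $p\ge2$, and let the longest cycle of $G$ have length $\ell$. Every stationary point with $\Theta\le8\pi/(9\ell)$ is a global minimum. For $p>2$, and on every such $G$, this fails if $8\pi/(9\ell)$ is replaced by any number greater than $2\pi/\ell$.
\end{thm}

\begin{proof}
Fix a unit vector $\uu$. By stationarity, the numbers $c_{ij}\,\uu\cdot\w_{ij}$ form a circulation on $G$. Orient each edge so that its value is nonnegative. The circulation is then a nonnegative combination of directed simple cycles, each of length at most $\ell$. Applying~\eqref{eq:polygon} to each cycle gives
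\[
\Bigl|\sum_{\cE}c\,(\uu\cdot\w)\,\uu\cdot(\x_i\times\x_j)\Bigr|\le\frac12\cot\frac\pi\ell\sum_{\cE}c\,|\uu\cdot\w|\,|\uu\times\del|^2 .
\]
Average over $\uu$ uniform on the sphere. We have $\mathbb{E}\,\uu\uu^\top=\I/3$, $\mathbb{E}|u_1|=\frac12$, $\mathbb{E}|u_1|^3=\frac14$ and $\mathbb{E}|u_1|u_2^2=\frac18$. Hence
\[
\mathbb{E}\bigl[|\uu\cdot\w|\,|\uu\times\del|^2\bigr]=\tfrac12|\del|^2-\tfrac14(\w\cdot\del)^2-\tfrac18|\w\times\del|^2\le\tfrac38|\del|^2,
\]
and so
\[
\Bigl|\sum_{\cE}c\,\w\cdot(\x_i\times\x_j)\Bigr|\le\frac9{16}\cot\frac\pi\ell\sum_{\cE}c\,|\del|^2 .
\]
Because $y\cot y$ is decreasing, $0<\theta\le8\pi/(9\ell)$ implies $\cot\theta\ge\frac98\cot(\pi/\ell)$. Edges with $\theta=0$ contribute nonnegatively to~\eqref{eq:B0}. Thus $B_0\ge0$, and Lemma~\ref{lem:master} applies with $\mu=0$. The last claim is Proposition~\ref{prop:hidden}.
\end{proof}

\subsection{An Explicit Bound for $1<p\le2$}
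For $p<2$ the first step of Lemma~\ref{lem:master} fails, and Proposition~\ref{prop:factor} rules out a scaled Hessian test. We use instead the strong convexity of $s^p$ as a function of the matrix $\rot X_i-\rot E\rot X_j$.

\begin{thm}\label{thm:small}
Let $1<p\le2$ and $0<\Theta<\pi$. Put
\[
\sigma=\sin\frac\Theta2,\qquad
\gamma=2^{p-2}\,\frac{1-p\sigma^{p-1}+(p-1)\sigma^p}{(1-\sigma)^2},\qquad
K=\frac{p\tan(\Theta/2)}{\Theta}.
\]
If
\begin{equation}
\sqrt{\lambda_2}>\sqrt{K\Delta_p/\gamma}+\sqrt{\Delta_2/2}, \label{eq:small}
\end{equation}
then the cost is $\mu$-supported at $\cR$ with $\mu=\gamma\bigl(\sqrt{\lambda_2}-\sqrt{\Delta_2/2}\bigr)^2-K\Delta_p>0$. When $\Theta\le\pi/2$, condition~\eqref{eq:small} follows from
\begin{equation}
\lambda_2\ge\frac7{p-1}\max_{i\in V}\sum_{j:(i,j)\in\cE}\theta_{ij}^p. \label{eq:simple}
\end{equation}
\end{thm}

\begin{proof}
\emph{A scalar inequality.} The Taylor remainder of the $p$th power is $z^p-y^p-py^{p-1}(z-y)=T(y,z)(z-y)^2$, where
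\[
T(y,z)=p(p-1)\int_0^1(1-u)\bigl((1-u)y+uz\bigr)^{p-2}\,du .
\]
The function $T$ is nonincreasing in each argument, and $\gamma=T(2\sigma,2)$. In particular,
\begin{equation}
p(p-1)/4\le T(2,2)\le\gamma\le T(0,2)=2^{p-2}. \label{eq:gamma}
\end{equation}
Fix an edge with $\theta>0$. Let $\chi=2\sin(s/2)$, $\chi_0=2\sin(\theta/2)$ and $\omega=c/\sin\theta$. Then $s^p=h(\chi)$, where $h(\chi)=(2\arcsin(\chi/2))^p$, and $h'(\chi_0)=\omega\chi_0$.

The function $A(\chi)=2\arcsin(\chi/2)/\chi$ has nonnegative Taylor coefficients and $A(0)=1$. So $h(\chi)-\chi^p=\chi^p(A(\chi)^p-1)$ is a product of nonnegative, nondecreasing convex functions, and is convex on $[0,2]$. The Taylor remainder of $h$ is therefore at least that of $\chi^p$. Since $T(\chi_0,\chi)\ge\gamma$, we get
\begin{equation}
s^p-\theta^p\ge\omega\chi_0(\chi-\chi_0)+\gamma(\chi-\chi_0)^2. \label{eq:scalar}
\end{equation}
Also, because $\sin\theta\le\chi_0\le\theta$,
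\begin{equation}
2\gamma\le2T(\chi_0,0)=2(p-1)\chi_0^{p-2}\le p\chi_0^{p-2}\le\omega. \label{eq:omega}
\end{equation}

\emph{A matrix inequality.} Let $\rot Z=\rot X_i-\rot E\rot X_j$, and let $\rot Z_k=(\I-\rot E)\rot X_k$ for each vertex $k$. Then $\|\rot Z\|=\chi$ and $\|\rot Z_k\|=\chi_0$. Expanding,
\[
\omega\langle\rot Z_k,\rot Z-\rot Z_k\rangle+\gamma\|\rot Z-\rot Z_k\|^2
=\omega\chi_0(\chi-\chi_0)+\gamma(\chi-\chi_0)^2-(\omega-2\gamma)\bigl(\chi\chi_0-\langle\rot Z_k,\rot Z\rangle\bigr).
\]
By~\eqref{eq:scalar}, \eqref{eq:omega} and the Cauchy--Schwarz inequality,
\begin{equation}
s^p-\theta^p\ge\omega\langle\rot Z_k,\rot Z-\rot Z_k\rangle+\gamma\|\rot Z-\rot Z_k\|^2. \label{eq:matrix}
\end{equation}

\emph{Averaging over $k$.} With $\rot P=\I-\w\w^\top$, we have $\I-\rot E=(1-\cos\theta)\rot P-\sin\theta\,[\w]_\times$ and $\chi_0^2=2(1-\cos\theta)$. Moreover,
\begin{align*}
\langle\rot Z_k,\rot Z\rangle&=\langle\I-\rot E,\rot X_i\rot X_k^\top\rangle+\langle\I-\rot E^\top,\rot X_j\rot X_k^\top\rangle,\\
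\langle\rot P,\rot X_i\rot X_k^\top\rangle&=1-\tfrac12\|\rot P(\rot X_i-\rot X_k)\|^2\ge1-\tfrac12\|\rot X_i-\rot X_k\|^2 .
\end{align*}
Let $\rho_i=\frac1{2n}\sum_k\|\rot X_i-\rot X_k\|^2$, so that $\sum_i\rho_i=D^2$ by~\eqref{eq:D}. It follows that
\[
\frac1n\sum_k\langle\rot Z_k,\rot Z-\rot Z_k\rangle\ge-\sin\theta\;\w\cdot(\et_i-\et_j)-(1-\cos\theta)(\rho_i+\rho_j).
\]
The average of $\rot Z-\rot Z_k$ is $\rot Y_i-\rot E\rot Y_j$, and $\omega(1-\cos\theta)=c\tan(\theta/2)\le K\theta^p$. Averaging~\eqref{eq:matrix} and using Jensen's inequality, we obtain
\begin{equation}
s^p-\theta^p\ge-c\,\w\cdot(\et_i-\et_j)-K\theta^p(\rho_i+\rho_j)+\gamma\|\rot Y_i-\rot E\rot Y_j\|^2. \label{eq:avg}
\end{equation}
For $\theta=0$ this reads $s^p\ge\gamma\chi^2$. That is also true, by~\eqref{eq:gamma} and $s^p\ge\chi^p\ge2^{p-2}\chi^2$.

\emph{Summing over edges.} From~\eqref{eq:avg},
\[
\phi_p(\cR')-\phi_p(\cR)\ge\g\cdot\et-K\Delta_pD^2+\gamma\sum_{\cE}\|\rot Y_i-\rot E\rot Y_j\|^2 .
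\]
The operator norm of $\I-\rot E$ is at most $\theta$, and $\|\rot Y_i-\rot E\rot Y_j\|=\|\rot E^\top\rot Y_i-\rot Y_j\|$. Hence
\[
\|\rot Y_i-\rot Y_j\|\le\|\rot Y_i-\rot E\rot Y_j\|+\theta\min(\|\rot Y_i\|,\|\rot Y_j\|).
\]
The square of this minimum is at most $\frac12(\|\rot Y_i\|^2+\|\rot Y_j\|^2)$. Since $\sum_i\rot Y_i=0$, Minkowski's inequality gives
\[
\sqrt{\lambda_2}\,D\le\Bigl(\sum_{\cE}\|\rot Y_i-\rot Y_j\|^2\Bigr)^{1/2}\le\Bigl(\sum_{\cE}\|\rot Y_i-\rot E\rot Y_j\|^2\Bigr)^{1/2}+\sqrt{\Delta_2/2}\;D .
\]
This proves the stated value of $\mu$.

If $\Theta\le\pi/2$, then $K\le2p/\pi$ and $\Delta_2\le\frac\pi2\Delta_p$. By~\eqref{eq:gamma}, the square of the right side of~\eqref{eq:small} is at most
\[
\frac{2K\Delta_p}{\gamma}+\Delta_2\le\Bigl(\frac{16}{\pi(p-1)}+\frac\pi2\Bigr)\Delta_p<\frac{7\Delta_p}{p-1}. \qedhere
\]
\end{proof}

\textbf{Sharpness.}
Fix $p<2$ and let $\Theta\to0$. Then $\gamma\to2^{p-2}$, $K\to p/2$ and $\Delta_2=o(\Delta_p)$, so~\eqref{eq:small} becomes $\lambda_2>(p2^{1-p}+o(1))\Delta_p$. By Proposition~\ref{prop:short}, no constant below $(p+1)/\pi^p$ would do. The ratio of the two constants is $\frac{2p}{p+1}(\pi/2)^p<\pi^2/3$. In particular, residuals of order $(\lambda_2/d_{\max})^{1/p}$ are safe, and the exponent $1/p$ cannot be lowered.

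\subsection{Comparison with the Local Convexity Bound}
By Lemma~\ref{lem:conseq}, Theorems~\ref{thm:spectral} and~\ref{thm:small} have a stronger conclusion than the bound of Wilson and Bindel. For small residuals they also assume less.

\begin{prop}\label{prop:compare}
Suppose that~\eqref{eq:wb} holds and $\Theta>0$. If $p\ge2$ and $\Theta\le14^\circ$, then~\eqref{eq:spectral} holds. If $1<p<2$ and $\Theta\le2^\circ$, then~\eqref{eq:small} holds.
\end{prop}

\begin{proof}
Let $p\ge2$. On each edge, $\beta\ge\theta^{p-2}/2\ge\alpha/(2p)$. So~\eqref{eq:wb} gives $\lambda_2(\Lap(\beta))>\Delta_{p-1}/4$. This suffices because $\tan14^\circ<1/4$.

Let $p=1+r$ with $0<r<1$. Since $\min\alpha\le pr\Theta^{p-2}$, condition~\eqref{eq:wb} gives $\Delta_{p-1}<2r\Theta^{p-2}\lambda_2$. Hence $\Delta_p<2r\Theta^r\lambda_2$ and $\Delta_2<2\Theta\lambda_2$. Put $y=\Theta/2\ge\sigma$. Then $\ln(1/y)>4.04$, so $y^{-r}\ge1+4.04r+8r^2$, and
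\[
\gamma\ge2^{r-1}(1-py^r)=\tfrac12\Theta^r(y^{-r}-1-r)\ge1.52\,rp\,\Theta^r .
\]
Also $K\le0.5001p$. Therefore $\sqrt{K\Delta_p/\gamma}<0.812\sqrt{\lambda_2}$ and $\sqrt{\Delta_2/2}<0.187\sqrt{\lambda_2}$, and these add up to less than $\sqrt{\lambda_2}$.
\end{proof}

Some restriction on $\Theta$ is necessary. In the single-cycle example with $n=3$, $p=2$ and $\theta=\pi/2$, condition~\eqref{eq:wb} holds, yet $\cR$ is not a global minimum. The converse of the proposition fails widely: on long cycles, \eqref{eq:wb} requires $\theta=O(n^{-2})$, while our conditions allow $\theta$ of order $n^{-2/\min(p,2)}$.

\section{Application and Conclusion}
\label{sec:conclusion}
We have turned the local convexity analysis of geodesic rotation averaging into a global one. For $p\ge2$, local and global optimality are separated by a factor of at most $p$ in the residuals, on any graph, and this factor is exact. For $1<p<2$ the separation is unbounded, but algebraic connectivity still certifies residuals of the best possible order.

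These results can be applied to the output of an existing intrinsic solver. For $p\ge2$ and $p\Theta<\pi$, one assembles the usual Hessian with each residual angle multiplied by $p$ and computes its smallest eigenvalue on $\cH$. For $p<2$, one checks~\eqref{eq:small}. Exact convergence is not needed, because Lemma~\ref{lem:conseq} converts the remaining gradient into bounds on the optimality gap and on the distance to every global minimum.

The certificates are sufficient conditions. They do not exclude other local minima with larger residuals, and they do not promise that a solver will reach a certifiable point. The case $p=1$ and the exact constants in Theorems~\ref{thm:cycle} and~\ref{thm:small} are not settled here.

\end{document}
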